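\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Kolmogorov bounds of order $n^{-q/2}$ for statistics of order $q$ and large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_n$ be a $U$-statistic of order $q\geq2$ in $n$ i.i.d.\ observations, normalised by $n^{-q/2}$ and perturbed by arbitrary terms of lower order. Suppose that its kernel has a fourth moment and large rank, which is an algebraic condition. We show that the Kolmogorov distance from $W_n$ to a sufficiently smooth law is $O(d_m^{\theta}+n^{-q/2})$, where $d_m$ is the smooth Wasserstein distance and $\theta\to1$ as the rank and the smoothness grow. No Cram\'er condition is imposed. We deduce Edgeworth expansions with the optimal remainder $O(n^{-q/2})$ for polynomials of degree $q$ and large rank in a sum of i.i.d.\ vectors with $q+2$ moments, and for degenerate $U$- and $V$-statistics of large rank with all moments finite. This extends the $O(n^{-1})$ rate of Bentkus and G\"otze for quadratic statistics to every order. For non-arithmetic kernels of large rank we also prove a local limit theorem at scale $n^{-q/2}$.
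\end{abstract}

\noindent{\bf Keywords:} Kolmogorov distance; smooth Wasserstein distance; Edgeworth expansion; $U$-statistic; geometric rank; local limit theorem

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 60E15; Secondary 62E20

\section{Introduction}

The methods of Stein and Lindeberg work best with smooth test functions. They naturally give bounds in the smooth Wasserstein distance
\[
d_m(W,Y)=\sup\big\{|\E g(W)-\E g(Y)|:\ \|g^{(j)}\|\leq1,\ 0\leq j\leq m\big\},
\]
where $\|\cdot\|$ is the supremum norm. Under symmetry or moment matching, these bounds can decay much faster than $n^{-1/2}$ in the sample size $n$; see \cite{g20}. One would like to keep such rates in the Kolmogorov distance $\dK(W,Y)=\sup_x|\PP(W\leq x)-\PP(Y\leq x)|$.

Gaunt and Li \cite[Proposition 2.1]{gl} proved that, when $Y$ has a bounded density,
\begin{equation}\label{gl}
\dK(W,Y)\leq C\,d_m(W,Y)^{1/(m+1)}.
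\end{equation}
They also showed that no exponent above $1/m$ is possible in general. A normalised sum whose summands have $m+1$ Gaussian moments is within $O(n^{-m/2})$ of the normal law in $d_m$, but it may have atoms of size $n^{-1/2}$.

That obstruction comes from a linear statistic. An integer-valued statistic of order $q$, normalised by $n^{-q/2}$, lives on a lattice of span $n^{-q/2}$. This suggests that, if the statistic is really of order $q$, smooth bounds should pass to the Kolmogorov distance down to the level $n^{-q/2}$, even for discrete data.

For $q=2$ this problem has a long history. Esseen \cite{es} obtained the rate $n^{-k/(k+1)}$ in the central limit theorem for centred balls in $\R^k$, and G\"otze \cite{go79} obtained $n^{-1+\epsilon}$ for quadratic statistics. The optimal rate $n^{-1}$ is due to Bentkus and G\"otze, for quadratic forms \cite{bg97} and for degenerate $U$-statistics of order two \cite{bg99}, provided that enough eigenvalues are non-zero. G\"otze and Zaitsev \cite{gz} reached dimension five for quadratic forms.

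For $q\geq3$, G\"otze \cite{go84,go89} proved expansions with remainder $O(n^{-q/2+\epsilon})$ under analytic non-degeneracy assumptions on the Gaussian limit. To our knowledge, the $\epsilon$ has been removed only in special cases, such as the lattice point problem for polynomials with a diagonal leading part \cite{bg01}. The invariance principles of \cite{hao,moo} need no non-degeneracy, but their Kolmogorov rates are slower than $n^{-1/2}$.

In this paper, we reach the level $n^{-q/2}$ for every $q\geq2$, for kernels of sufficiently large rank. The rank is an algebraic invariant which counts the non-zero eigenvalues when $q=2$. A typical consequence is the following. Let $P$ be a non-singular form of degree $q$ in $k\geq108q^32^q$ variables, and let $Z$ be standard normal in $\R^k$. If $X_1,X_2,\ldots$ are i.i.d., have $q+2$ moments, and share their first $q+1$ moments with $Z$, then
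\[
\dK\bigg(P\Big(\frac{X_1+\cdots+X_n}{\sqrt n}\Big),P(Z)\bigg)\leq Cn^{-q/2}.
\]
The rate is optimal. Our constants are not explicit, and for $q=2$ our rank threshold is far larger than those of \cite{bg97,bg99,gz}.

The proof follows the plan of Bentkus and G\"otze, which is to bound the product of two values of the characteristic function. Rydin Myerson \cite{rm} carried this idea to exponential sums of higher degree, subject to an auxiliary counting hypothesis. We obtain such an inequality for arbitrary observations by exchanging the entries of two samples at random. We then derive the decay that it requires from the rank alone.

Section \ref{sec2} states the general bounds. In Section \ref{sec3} we apply them to polynomials of sums, to degenerate $U$- and $V$-statistics, and to the values of irrational forms. Section \ref{sec4} contains estimates for multilinear forms, which are used in Section \ref{sec5} to prove the general bounds.

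\section{General bounds}\label{sec2}

\subsection{The rank of a kernel}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$ on a measurable space. Fix $q\geq2$ and a real symmetric kernel $h$ with $\E h(X_1,\ldots,X_q)^4<\infty$. For $n\geq q$, put $N=n^{q/2}$ and
\begin{equation}\label{wn}
W_n=\frac1N\sum_{1\leq i_1<\cdots<i_q\leq n}h(X_{i_1},\ldots,X_{i_q})+L_n.
\end{equation}
Here $L_n$ is any finite sum of real measurable functions, each depending on at most $q-1$ of $X_1,\ldots,X_n$. It need not be small, symmetric or integrable. We write $F_n$ and $\phi_n$ for the distribution function and the characteristic function of $W_n$.

The \emph{geometric rank} of a real $q$-linear form $\Theta$ on $\R^k$ (see \cite{birch,kmz}) is the codimension of the cone
\[
\{(x^1,\ldots,x^{q-1})\in(\mathbb{C}^k)^{q-1}:\ \Theta(x^1,\ldots,x^{q-1},\cdot)=0\}.
\]
Each finite orthonormal family $\psi=(\psi_1,\ldots,\psi_k)$ of centred functions in $L^2(\mu)$ gives a form
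\begin{equation}\label{comp}
\Theta(x^1,\ldots,x^q)=\E\Big[h(X_1,\ldots,X_q)\prod_{j=1}^q\langle x^j,\psi(X_j)\rangle\Big].
\end{equation}
The \emph{rank} $\rk(h)\in\{0,1,\ldots,\infty\}$ is the supremum of the geometric ranks of these forms.

Let $\xi_i=(X_i^+,X_i^-)$, $i\geq1$, be i.i.d.\ with law $\mu\otimes\mu$, and set
\[
\tilde h(\xi_1,\ldots,\xi_q)=2^{-q}\sum_{\sigma\in\{\pm1\}^q}\sigma_1\cdots\sigma_q\,h(X_1^{\sigma_1},\ldots,X_q^{\sigma_q}).
\]
We call $h$ \emph{arithmetic} if, for some $c>0$, $\tilde h\in c\Z$ almost surely.

\subsection{The bounds}

In this section, the constants $C$ may depend on $h$, $\mu$, $K$, $B$ and $m$, but not on $n$ or $L_n$.

\begin{theorem}\label{main}
Let $K\geq9$ be an integer, and suppose that $\rk(h)\geq12q^22^qK$.

\noindent (i): For all $x\in\R$ and $\delta\geq0$, we have $\PP(x\leq W_n\leq x+\delta)\leq C(\delta+n^{-q/2})$.

\noindent (ii): If $|\E e^{itY}|\leq B(1+|t|)^{-K}$ for all $t$, then, for every $m\geq1$,
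\begin{equation}\label{noloss}
\dK(W_n,Y)\leq C\Big(d_m(W_n,Y)^{\frac{K}{K+m}}+n^{-q/2}\Big).
\end{equation}

\noindent (iii): Suppose that $h$ is not arithmetic. Then the term $n^{-q/2}$ in (\ref{noloss}) can be replaced by $o(n^{-q/2})$. If also $W_n$ converges in distribution, then the limit has a continuous density $p$ and, for all $x\in\R$ and $a<b$,
\begin{equation}\label{llt}
n^{q/2}\,\PP\big(a\leq n^{q/2}(W_n-x)\leq b\big)\longrightarrow(b-a)p(x).
\end{equation}
\end{theorem}

\begin{remark}
(1): If $\rk(h)=\infty$ and $Y$ has a Schwartz density, then (\ref{noloss}) replaces the exponent $1/(m+1)$ of (\ref{gl}) by any exponent less than one.

\noindent (2): The order $n^{-q/2}$ in (i) and (ii) is optimal, and some lower bound on the rank is necessary; see Remark \ref{sharp}.
\end{remark}

The theorem rests on the next inequality.

\begin{proposition}\label{mult}
Let $K\geq1$ be an integer, and suppose that $\rk(h)\geq12q^22^qK$. Then, for all $t\in\R$ and $s\neq0$,
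\begin{equation}\label{multeq}
|\phi_n(t)\phi_n(t+s)|\leq C\max\Big(\frac1{|s|},\frac{|s|}{N}\Big)^K.
\end{equation}
In particular, the right-hand side bounds $|\phi_n(s)|$.
\end{proposition}

Edgeworth expansions are not distribution functions, so we need a more flexible form of (\ref{noloss}). Call a real function $G$ \emph{$(K,B)$-regular, with transform $\gamma$,} if $G(-\infty)=0$, $G(\infty)=1$ and
\[
G'(x)=\frac1{2\pi}\int e^{-itx}\gamma(t)\,dt,\qquad|\gamma(t)|\leq B(1+|t|)^{-K}.
\]
Fix an even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_T(x)=T\chi(Tx)$.

\begin{proposition}\label{smooth}
Let $K\geq9$ be an integer, and suppose that $\rk(h)\geq12q^22^qK$. If $G$ is $(K,B)$-regular and $T\geq1$, then
\[
\|F_n-G\|\leq C\big(\|(F_n-G)*\chi_T\|+T^{-K}+n^{-q/2}\big).
\]
If $h$ is not arithmetic, the last term can be replaced by $o(n^{-q/2})$, uniformly in $G$ and $T$.
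\end{proposition}

We shall combine this with a consequence of Fourier inversion. For any distribution function $F$ with characteristic function $\phi$,
\begin{equation}\label{inv}
\|(F-G)*\chi_T\|\leq\int_{|t|\leq2T}\frac{|\phi(t)-\gamma(t)|}{|t|}\,dt.
\end{equation}

\section{Examples}\label{sec3}

\subsection{Polynomials of sums of random vectors}

Let $X_1,X_2,\ldots$ be i.i.d.\ in $\R^k$ with zero mean and identity covariance matrix, and let $S_n=n^{-1/2}\sum_{i\leq n}X_i$. Let $Z$ be standard normal in $\R^k$, with density $\varphi$. For a real polynomial $P$ of degree $q$ with leading form $P^\circ$, put
\[
\rho(P)=k-\dim\{x\in\mathbb{C}^k:\nabla P^\circ(x)=0\}.
\]
Thus $\rho(P)=k$ when $P^\circ$ is non-singular.

Let $\kappa_j(u)$ be the $j$-th cumulant of $\langle u,X_1\rangle$. Define polynomials $p_j$ by
\begin{equation}\label{gen}
\exp\bigg(\theta\sum_{j=1}^{q-1}\varepsilon^j\frac{\kappa_{j+2}(u)}{(j+2)!}\bigg)=\sum_{j\geq0}\varepsilon^jp_j(\theta,u).
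\end{equation}
The Edgeworth measure $\Psi_n$ has density $\sum_{j=0}^{q-1}n^{-j/2}p_j(1,-\nabla)\varphi$.

\begin{theorem}\label{poly}
Let $q\geq2$. Suppose that $\E|X_1|^{q+2}<\infty$ and $\rho(P)\geq108q^32^q$. Then, with $C$ depending only on $P$ and the law of $X_1$,
\[
\sup_{x\in\R}\big|\PP(P(S_n)\leq x)-\Psi_n(\{P\leq x\})\big|\leq Cn^{-q/2}.
\]
\end{theorem}

If $\kappa_3=\cdots=\kappa_{m+1}=0$, then $p_1=\cdots=p_{m-1}=0$. This gives the following corollary.

\begin{corollary}\label{match}
In Theorem \ref{poly}, suppose also that $X_1$ and $Z$ have the same moments up to order $m+1$, where $1\leq m\leq q$. Then $\dK(P(S_n),P(Z))\leq Cn^{-m/2}$.
\end{corollary}

\begin{remark}\label{sharp}
(1): Let $P$ be a form with integer coefficients, and let $X_1$ take values in $c\Z^k$. Then $P(S_n)$ is tight and lies in $c^qn^{-q/2}\Z$. It therefore has an atom of order at least $n^{-q/2}$, and no continuous function approximates its distribution function to a smaller order.

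Such an $X_1$ can be finitely supported and share any given number of moments with $Z$. Indeed, the Gaussian moment vector is interior to the convex hull of the moment vectors of finitely many rational points. Hence Theorem \ref{main}(i), Theorem \ref{poly} and the case $m=q$ of Corollary \ref{match} have optimal rates. With $m-1$ matching moments, Lindeberg's method gives $d_m(P(S_n),P(Z))=O(n^{-(m-2)/2})$. Taking $K\geq m>2q+2$ shows that the last term in (\ref{noloss}) is also optimal.

\noindent (2): Let $P=x_1^q+\cdots+x_k^q$, and let $X_1$ be uniform on $\{\pm1\}^k$. Then $\rho(P)=k$, and $P(S_n)$ has atoms of order at least $n^{-k/2}$. The theorem therefore fails for $k<q$. We do not know the smallest admissible threshold.
\end{remark}

\noindent\emph{Proof of Theorem \ref{poly}.}
We may assume that $n\geq3q$. Put $K=9q$, $T=n^{1/16}$ and $\varepsilon=n^{-1/2}$.

Let $h(x^1,\ldots,x^q)=\partial_{x^1}\cdots\partial_{x^q}P$, a symmetric $q$-linear form. For $\psi(x)=x$, the form (\ref{comp}) is $h$ itself. Its cone meets the diagonal in a copy of $\{\nabla P^\circ=0\}$, so the dimension theorem gives $\rk(h)\geq\rho(P)$, as in \cite{birch}.

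In the expansion of $P(x+\varepsilon\sum_{i\leq l}X_i)$, the terms with $q$ distinct indices add up to $\varepsilon^q\sum_{i_1<\cdots<i_q}h(X_{i_1},\ldots,X_{i_q})$. Proposition \ref{mult} therefore gives
\begin{equation}\label{shift}
\sup_x\big|\E e^{itP(x+\varepsilon(X_1+\cdots+X_l))}\big|\leq C|t|^{-K},\qquad n/3\leq l\leq n,\quad1\leq|t|\leq2T.
\end{equation}
The same bound holds for standard normal summands.

Since $Z$ is a normalised sum of arbitrarily many normal summands, and linear terms may be put in $L_n$, we also have $|\E e^{itP(\sqrt2Z)+i\langle u,Z\rangle}|\leq C|t|^{-K}$ for all $t\neq0$ and $u\in\R^k$. The density of $\Psi_n$ relative to the law of $\sqrt2Z$ is a Schwartz function whose Fourier transform is bounded in $L^1$, uniformly in $n$. It follows that $G(x)=\Psi_n(\{P\leq x\})$ is $(K,C)$-regular, with transform $\gamma(t)=\int e^{itP}d\Psi_n$.

Replacing each $X_i$ by $\bar X_i=X_i\mathbf{1}_{|X_i|\leq\sqrt n}$ changes $S_n$ with probability $O(n^{-q/2})$. It therefore changes $F_n*\chi_T$ by $O(n^{-q/2})$. Let $\bar\phi_n$ be the characteristic function of $P(S_n)$ after this replacement. As $T^{-K}\leq n^{-q/2}$, Proposition \ref{smooth} and (\ref{inv}) reduce the theorem to the bound
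\begin{equation}\label{low}
\int_{|t|\leq2T}\frac{|\bar\phi_n(t)-\gamma(t)|}{|t|}\,dt\leq Cn^{-q/2}.
\end{equation}

Consider the commuting operators
\[
Ag(x)=\E g(x+\varepsilon\bar X_1),\quad H_\theta g(x)=\E g(x+\sqrt\theta Z),\quad E_\theta=\sum_{j<q}\varepsilon^jp_j(\theta,\nabla),
\]
and let $R_\theta=AE_\theta-E_{\theta+\varepsilon^2}H_{\varepsilon^2}$. Telescoping gives
\begin{equation}\label{tele}
\bar\phi_n(t)-\gamma(t)=\sum_{l=0}^{n-1}R_{l/n}g_l(0),\qquad g_l=A^{n-l-1}H_{l/n}e^{itP}.
\end{equation}
Write $[g]=\max_{|\alpha|\leq4q}\sup_x(1+|x|)^{-8q^2}|\partial^\alpha g(x)|$. We claim that
\begin{equation}\label{onestep}
|R_\theta g(0)|\leq C\varepsilon^{q+2}[g],\qquad0\leq\theta\leq1.
\end{equation}
To see this, replace $A$ and $H_{\varepsilon^2}$ by their Taylor polynomials of order $q+1$, and the moments of $\bar X_1$ by those of $X_1$. The cost is at most $C\varepsilon^{q+2}[g]$, because $E_\theta$ has order at most $3(q-1)$ and
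\[
\varepsilon^j\E\big[|X_1|^j\mathbf{1}_{|X_1|>\sqrt n}\big]\leq\varepsilon^{q+2}\E|X_1|^{q+2},\qquad j\leq q+1.
\]
What remains is a polynomial in $\varepsilon$, $\theta$ and $\nabla$. If $E_\theta$ were the whole series (\ref{gen}), it would vanish modulo $\varepsilon^{q+2}$, by the definition of cumulants. The omitted part of the series is divisible by $\varepsilon^q$. Modulo $\varepsilon^2$, both Taylor polynomials and the shift $\theta\mapsto\theta+\varepsilon^2$ act as the identity, so this part also contributes a multiple of $\varepsilon^{q+2}$. This proves (\ref{onestep}).

By Rosenthal's inequality, each moment of $\varepsilon\sum_{i\leq l}\bar X_i$ is bounded uniformly in $l\leq n$ and $n$. Hence $[g_l-1]\leq C|t|$ for $|t|\leq1$. Since $R_\theta1=0$, this deals with the range $|t|\leq1$ in (\ref{low}).

Now let $1\leq|t|\leq2T$. The derivatives of $g_l$ of order $8q$ are at most $C|t|^{8q}(1+|x|)^{8q^2}$. One of $l$ and $n-l-1$ is at least $n/3$, so (\ref{shift}) gives $\|g_l\|\leq C\omega$, where $\omega=\max(|t|^{-K},n^{-q/2})$. We interpolate between these bounds by Taylor's formula on balls of radius $\omega^{1/(8q)}/|t|\leq1$. This gives $[g_l]\leq C|t|^{4q}\omega^{1/2}$. By (\ref{tele}) and (\ref{onestep}),
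\[
|\bar\phi_n(t)-\gamma(t)|\leq Cn^{-q/2}\big(|t|^{-q/2}+|t|^{4q}n^{-q/4}\big).
\]
As $T^{4q}=n^{q/4}$, we obtain (\ref{low}). \hfill$\Box$

\subsection{Degenerate $U$- and $V$-statistics}

Let $h_1,\ldots,h_q$ be symmetric kernels with $\int h_j(x_1,\ldots,x_{j-1},y)\,\mu(dy)=0$ for all $x_1,\ldots,x_{j-1}$. For a finitely supported real sequence $w$, put
\[
W(w)=\sum_{j=1}^q\ \sum_{i_1,\ldots,i_j}w_{i_1}\cdots w_{i_j}h_j(X_{i_1},\ldots,X_{i_j}).
\]
The inner sums run either over increasing tuples ($U$-statistics) or over all tuples ($V$-statistics). Let $W_n$ be obtained by taking $n$ weights equal to $n^{-1/2}$. It has the form (\ref{wn}), with $h=h_q$ or $h=q!\,h_q$.

\begin{theorem}\label{ustat}
For each $q\geq2$ there is a number $r_q$, depending only on $q$, with the following property. Suppose that $\rk(h_q)\geq r_q$ and that every summand in $W(w)$ has finite moments of all orders. Then there are bounded continuously differentiable functions $G_0,\ldots,G_q$, of which $G_0$ is the limiting distribution function of $W_n$, such that
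\[
\sup_{x\in\R}\Big|\PP(W_n\leq x)-\sum_{j=0}^qn^{-j/2}G_j(x)\Big|=O(n^{-q/2}).
\]
If $h_q$ is not arithmetic, the remainder is $o(n^{-q/2})$.
\end{theorem}

\begin{example}
Let $\hat F_n$ be the empirical distribution function of a uniform sample on $[0,1]$. Then $n^{q/2}\int_0^1(\hat F_n(u)-u)^q\,du$ is a $V$-statistic with kernel $\int_0^1\prod_j(\mathbf{1}_{x_j\leq u}-u)\,du$. Take $\psi_1,\ldots,\psi_k$ to be the normalised derivatives of non-negative bump functions with disjoint supports in $(0,1)$. The form (\ref{comp}) is then diagonal with $k$ non-zero entries, and has geometric rank $k$. The kernel thus has infinite rank, and Theorem \ref{ustat} applies for every $q\geq2$.
\end{example}

We need an expansion for smooth test functions. The next lemma is a version of the general scheme of \cite{go85,gnu}, and we include a short proof.

Let $\mathcal{S}$ be the space of symmetric functions $\Phi$ of a finitely supported sequence $w$ which are smooth in every finite set of coordinates, satisfy $\partial_i\Phi(w)=0$ whenever $w_i=0$, and have finite seminorms
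\[
\|\Phi\|_M=\sup\{|\partial^\alpha\Phi(w)|:\ |\alpha|\leq M,\ \|w\|_2\leq M\},\qquad M\geq1.
\]
Let $\ell_n(\Phi)$ be the value of $\Phi$ at $n$ weights equal to $n^{-1/2}$.

\begin{lemma}\label{expand}
For each $J\geq1$ there are $M$, $C$ and linear functionals $a_0,\ldots,a_{J-1}$ on $\mathcal{S}$, depending only on $J$, such that $|a_j(\Phi)|\leq C\|\Phi\|_M$ and
\[
\Big|\ell_n(\Phi)-\sum_{j<J}n^{-j/2}a_j(\Phi)\Big|\leq Cn^{-J/2}\|\Phi\|_M.
\]
\end{lemma}

\begin{proof}
Say that operators $R_n$ on $\mathcal{S}$ are $O(n^{-c})$ if, for each $M$, there are $C$ and $M'$ with $\|R_n\Phi\|_M\leq Cn^{-c}\|\Phi\|_{M'}$. Let $\tau_v\Phi(w)=\Phi(v,w)$ and $D_j=\partial_v^j\tau_v|_{v=0}$. These operators commute, and $D_1=0$.

Put $A=\tau_{n^{-1/2}}$ and $A_+=\tau_{(n+1)^{-1/2}}$. Products of at most $n+1$ such factors are uniformly $O(1)$. By Taylor's formula, $A$ and $A_+$ have expansions to all orders in powers of $n^{-1/2}$, with coefficients that are polynomials in the $D_j$. In particular,
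\[
A_+=1+\frac{D_2}{2n}+O(n^{-3/2}),\qquad A_+-A=-\frac{D_2}{2n^2}+O(n^{-5/2}).
\]
Let $L=J+1$ and $A^-=\sum_{l<L}(1-A)^l$, so that $AA^-=1+O(n^{-L})$. Stop the binomial expansion of $(A+(A_+-A))^n$ after $L$ terms. The remainder is $(A_+-A)^L$ times a sum of $\binom nL$ products of $A$ and $A_+$, and is therefore $O(n^{-L})$. Hence
\[
A_+^{n+1}=A^nA_+\sum_{l<L}\binom nl\big(A^-(A_+-A)\big)^l+O(n^{-L}).
\]
The factor following $A^n$ is $1+O(n^{-3/2})$, since its terms of order $n^{-1}$ cancel. Expanding it, we find polynomials $\pi_j$ in $D_2,D_3,\ldots$ and an $M$ such that
\[
\ell_{n+1}(\Phi)-\ell_n(\Phi)=\sum_{j=1}^{J-1}n^{-1-j/2}\ell_n(\pi_j\Phi)+O\big(n^{-1-J/2}\|\Phi\|_M\big).
\]
For $J=1$, summation from $n$ to infinity proves the lemma. For $J>1$, we first insert the expansion of $\ell_n(\pi_j\Phi)$ given by the case $J-1$. We then sum, and expand the tails $\sum_{l\geq n}l^{-1-j/2}$ by the Euler--Maclaurin formula.
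\end{proof}

\noindent\emph{Proof of Theorem \ref{ustat}.}
Each $L^p$ norm of $\partial^\alpha W(w)$ is bounded when $|\alpha|$ and $\|w\|_2$ are bounded. Indeed, group the tuples by their pattern of coincidences, and fix the repeated and the differentiated indices. By degeneracy, the sum over the other indices is bounded by iterating the martingale inequality $\|\sum_i\Delta_i\|_p^2\leq C_p\sum_i\|\Delta_i\|_p^2$, $p\geq2$. The repeated indices are then summed by Minkowski's inequality, as $\sum_i|w_i|^a\leq\|w\|_2^a$ for $a\geq2$.

Thus $\Phi_t(w)=\E e^{itW(w)}-1$ satisfies $\|\Phi_t\|_M\leq C|t|(1+|t|)^M$. By degeneracy it belongs to $\mathcal{S}$. Apply Lemma \ref{expand} with $J=q+1$, and set $\gamma_0(t)=1+a_0(\Phi_t)$ and $\gamma_j(t)=a_j(\Phi_t)$ for $j\geq1$. For an integer $M\geq1$ depending only on $q$,
\begin{equation}\label{cfexp}
\Big|\phi_n(t)-\sum_{j=0}^qn^{-j/2}\gamma_j(t)\Big|\leq Cn^{-(q+1)/2}|t|(1+|t|)^M.
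\end{equation}
The $\gamma_j$ are continuous, $\gamma_j(-t)=\overline{\gamma_j(t)}$, and $\gamma_j(t)=O(|t|)$ near zero for $j\geq1$.

Put $K_1=3q(M+1)$, $c=M+1+K_1$, $K=cq+K_1$ and $r_q=12q^22^qK$. For $|t|\geq2$, apply (\ref{cfexp}) with the sample sizes $n,4n,\ldots,4^qn$, where $n=\lceil|t|^{2c}\rceil$. By Proposition \ref{mult}, the characteristic functions involved are $O(|t|^{-K})$. Solving the resulting Vandermonde system gives
\[
|\gamma_j(t)|\leq Cn^{q/2}\big(|t|^{-K}+n^{-(q+1)/2}|t|^{M+1}\big)\leq C|t|^{-K_1}.
\]

By L\'evy's theorem, $\gamma_0$ is the characteristic function of a limiting distribution function $G_0$. For $j\geq1$, let $G_j(x)=\frac1{2\pi}\int e^{-itx}\gamma_j(t)(-it)^{-1}dt$. Then $G=\sum_jn^{-j/2}G_j$ is $(K_1,C)$-regular. Take $T=n^{1/(4M+4)}$. By (\ref{inv}) and (\ref{cfexp}), we have $\|(F_n-G)*\chi_T\|\leq Cn^{-q/2-1/4}$, and also $T^{-K_1}=n^{-3q/4}$. Proposition \ref{smooth}, applied with $K_1$, gives both assertions. \hfill$\Box$

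\subsection{Values of irrational forms}

At scale exactly $n^{-q/2}$, one sees the values of a form at integer points in intervals of fixed length. We record this by-product, which follows the route of \cite{bg99b} for quadratic forms.

\begin{corollary}
Let $P$ be a real form of degree $q\geq2$ with $\rho(P)\geq108q^22^q$. Suppose that $P$ is not a multiple of a rational form, and that it has a real zero at which $\nabla P\neq0$. Then $P(\Z^k)$ is dense in $\R$.
\end{corollary}

\begin{proof}
Let $X_1$ be uniform on $\{\pm1\}^k$, and take $h$ as in the proof of Theorem \ref{poly}. Each coefficient of $h$ is a value of $\tilde h$ with positive probability, so $h$ is not arithmetic. By (\ref{llt}),
\[
n^{q/2}\,\PP\big(a\leq P(X_1+\cdots+X_n)\leq b\big)\longrightarrow(b-a)p(0),
\]
where $p$ is the continuous density of $P(Z)$. Using $P$ as a coordinate near the given zero shows that $p(0)>0$.
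\end{proof}

\section{Characteristic functions of multilinear forms}\label{sec4}

\subsection{Gaussian arguments}

The next lemma turns rank into decay. Related results are the bound on log canonical thresholds in \cite{dem} and the structure theorem of \cite{kane}. We need an estimate that is stable under perturbation, and prove one by counting dimensions.

\begin{lemma}\label{gauss}
Let $\Theta$ be a real $q$-linear form on $\R^k$ of geometric rank at least $r$, where $r\geq1$ is an integer, and put $\beta=r/(4(q-1))$. There are a neighbourhood $\mathcal{U}$ of $\Theta$ and a constant $C$ such that, for independent standard normal vectors $Z^1,\ldots,Z^q$,
\[
0\leq\E e^{iu\Theta'(Z^1,\ldots,Z^q)}\leq C|u|^{-\beta},\qquad\Theta'\in\mathcal{U},\quad u\neq0.
\]
\end{lemma}

\begin{proof}
Put $D=q-1$ and $F_\Theta(x)=\Theta(x^1,\ldots,x^D,\cdot)$. This is a homogeneous map of degree $D$ from $\R^{kD}$ to $\R^k$.

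A generic $r$-dimensional subspace meets its complex zero cone only at the origin. On such a subspace, $r$ generic linear combinations of the components have no other common zero. Real points are Zariski dense, so both choices can be made real. We thus obtain linear coordinates $x=(y,z)$, with $y\in\R^r$, and a linear map $\Pi:\R^k\to\R^r$ such that $f^\circ(y)=\Pi F_\Theta(y,0)$ has no zero in $\mathbb{C}^r\setminus\{0\}$.

By B\'ezout's theorem, $\R[y]/(f_1^\circ,\ldots,f_r^\circ)$ has a basis of $D^r$ monomials $v_l$. By induction on the degree, the forms of each degree are spanned by the products $(f^\circ)^\alpha v_l$ of that degree, where $\alpha\in\mathbb{N}_0^r$. Up to degree $4Dr$, this spanning property persists, with uniformly bounded linear right inverses, for $\Theta'$ in a small bounded neighbourhood $\mathcal{U}$ of $\Theta$.

Fix $\Theta'\in\mathcal{U}$ and $z\in[-1,1]^{kD-r}$, and put $f(y)=\Pi F_{\Theta'}(y,z)$. Its coefficients are bounded, and its leading part is $\Pi F_{\Theta'}(y,0)$. Removing leading terms one degree at a time, we can write every polynomial $p$ of degree at most $4Dr$ as
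\[
p=\sum_{\alpha,l}c_{\alpha,l}(p)\,f^\alpha v_l.
\]
Here the sum is over a fixed finite set, and the linear functionals $c_{\alpha,l}$ are bounded uniformly in $\Theta'$ and $z$.

There are at most $D^r\binom{2r-1}{r}<(4D)^r$ pairs $(\alpha,l)$ with $|\alpha|<r$. The polynomials of degree less than $4D$ in each variable form a space of dimension $(4D)^r$. So there is one, $p$, whose largest coefficient has modulus one and for which $c_{\alpha,l}(p)=0$ whenever $|\alpha|<r$. Then $|p|\leq C|f|^r$ on $[-1,1]^r$.

For a polynomial $g$ in one variable, of degree less than $4D$, factorisation and H\"older's inequality give $\int_{-1}^1|g|^{-1/(4D)}\leq C|c|^{-1/(4D)}$ for each coefficient $c$ of $g$. Applying this in one variable after another,
\[
\int_{[-1,1]^r}|f|^{-\beta}\,dy\leq C\int_{[-1,1]^r}|p|^{-1/(4D)}\,dy\leq C.
\]
Integrating in $z$ bounds the integral of $|F_{\Theta'}|^{-\beta}$ over a fixed neighbourhood of the origin. By homogeneity, $\E|F_{\Theta'}(Z^1,\ldots,Z^D)|^{-\beta}\leq C$. Finally,
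\[
\E e^{iu\Theta'(Z^1,\ldots,Z^q)}=\E\exp\big(-\tfrac12u^2|F_{\Theta'}(Z^1,\ldots,Z^D)|^2\big),
\]
and $e^{-x^2/2}\leq Cx^{-\beta}$ for $x>0$.
\end{proof}

\subsection{Discrete arguments}

A \emph{frame of size $b$} is a family of disjoint sets $I_1,\ldots,I_q\subset\{1,\ldots,n\}$, each with $b$ elements. Let $\eta^1,\ldots,\eta^q$ be independent vectors in $\R^b$ whose coordinates are independent differences of two independent random signs. Each coordinate has characteristic function $\cos^2$.

The first lemma is Weyl differencing, in the form used in \cite{go79,go84}.

\begin{lemma}\label{weyl}
Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $f$ be a real multilinear polynomial of degree at most $q$. Given a frame, let $H$ be the $q$-linear form whose coefficients are those of $\sigma_{i_1}\cdots\sigma_{i_q}$ in $f$, for $i_j\in I_j$. Then
\[
|\E e^{if(\sigma)}|^{2^q}\leq\E e^{iH(\eta^1,\ldots,\eta^q)}.
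\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality $q$ times, duplicating the signs in $I_j$ at step $j$. The resulting $q$-fold difference of $f$ removes every monomial that misses some $I_j$. The other monomials have exactly one index in each $I_j$ and no further index.
\end{proof}

A \emph{slice} of a form is the set of its coefficients with one index fixed.

\begin{lemma}\label{discrete}
Let $\mathcal{U}$ and $\beta$ be as in Lemma \ref{gauss}, and let $\Lambda>0$. Suppose that a real $q$-linear form $H$ on $\R^b$ has the following properties.

\noindent (a): The sum of squares of each slice is at most $\Lambda b^{-1/2}$.

\noindent (b): There are linear maps $V_j:\R^k\to\R^b$ of norm at most $2$ such that $H(V_1\,\cdot,\ldots,V_q\,\cdot)\in\mathcal{U}$.

\noindent Then $\E e^{iuH(\eta^1,\ldots,\eta^q)}\leq C|u|^{-\beta}$ for $1\leq|u|\leq b^{1/5}$, with $C$ independent of $b$ and $H$.
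\end{lemma}

\begin{proof}
We replace $\eta^j$ by $V_jZ^j/\sqrt2$ for $j=1,\ldots,q$ in turn. At step $j$, condition on the other arguments. The phase is then $\langle a,\eta^j\rangle$ for some $a\in\R^b$, and
\[
\prod_l\cos^2a_l\leq e^{-|a|^2}+\mathbf{1}_{\max_l|a_l|>1}\leq\E_{Z^j}e^{i\langle a,V_jZ^j\rangle/\sqrt2}+\mathbf{1}_{\max_l|a_l|>1}.
\]
Each $a_l$ is a multilinear form in the independent coordinates of the other $\eta$'s and $Z$'s. Its coefficients have Euclidean norm at most $C|u|b^{-1/4}\leq Cb^{-1/20}$. Iterating Khintchine's inequality gives $\|a_l\|_p\leq C_pb^{-1/20}$ for every $p<\infty$. Hence $\PP(\max_l|a_l|>1)\leq Cb^{-\beta}\leq C|u|^{-\beta}$. After the last step, we apply Lemma \ref{gauss}.
\end{proof}

The last lemma is needed only for non-arithmetic kernels.

\begin{lemma}\label{scalar}
Let $c_{j,b}(x)=\E e^{ix\zeta_1\cdots\zeta_j}$, where $\zeta_1,\zeta_2,\ldots$ are independent with characteristic function $\cos^{2b}$. For all $j\geq1$ and $\delta>0$, there is an integer $\nu\geq1$ such that $\limsup_{b\to\infty}c_{j,b}(x)\leq\delta$ whenever $\nu x\notin\pi\Z$.
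\end{lemma}

\begin{proof}
For $j=1$, take $\nu=1$. For $j>1$ and integers $b\geq a$,
\[
c_{j,b}(x)\leq\E\cos^{2a}(x\zeta_1\cdots\zeta_{j-1})=\sum_{|l|\leq a}4^{-a}\binom{2a}{a+l}c_{j-1,b}(2lx).
\]
Choose $a$ so that the term $l=0$ is at most $\delta/2$. If $\nu'$ works for $j-1$ and $\delta/2$, then $\nu=2\,a!\,\nu'$ works for $j$ and $\delta$.
\end{proof}

\section{Proofs of the results of Section \ref{sec2}}\label{sec5}

Given $\xi_1,\ldots,\xi_n$, let $Q(\sigma)$ be the statistic (\ref{wn}) computed from $X_1^{\sigma_1},\ldots,X_n^{\sigma_n}$. This is a multilinear polynomial of degree at most $q$ in $\sigma\in\{\pm1\}^n$. The coefficient of $\sigma_{i_1}\cdots\sigma_{i_q}$ is $N^{-1}\tilde h(\xi_{i_1},\ldots,\xi_{i_q})$, whatever $L_n$ may be.

\medskip

\noindent\emph{Proof of Proposition \ref{mult}.}
For each fixed $\sigma$, the variables $Q(\sigma)$ and $Q(-\sigma)$ are independent copies of $W_n$. Put
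\[
f(\sigma)=(t+s)Q(\sigma)-(-1)^qtQ(-\sigma).
\]
Since $|\phi_n|$ is even, averaging over $\sigma$ gives
\begin{equation}\label{swap}
|\phi_n(t)\phi_n(t+s)|\leq\E_\xi\big|\E_\sigma e^{if(\sigma)}\big|.
\end{equation}
The coefficients of degree $q$ in $f$ are $sN^{-1}\tilde h$, and do not depend on $t$.

Let $r=12q^22^qK$. Choose $\psi$ so that the form $\Theta$ in (\ref{comp}) has geometric rank at least $r$, and take $\mathcal{U}$ and $\beta$ from Lemma \ref{gauss}. Put $\tilde\psi(\xi_i)=\psi(X_i^+)-\psi(X_i^-)$. To a frame of size $b$ we attach the form $H$ with coefficients $b^{-q/2}\tilde h(\xi_{i_1},\ldots,\xi_{i_q})$, $i_j\in I_j$, and the maps
\[
V_jx=b^{-1/2}\big(\langle x,\tilde\psi(\xi_i)\rangle\big)_{i\in I_j}.
\]
Call the frame \emph{good} if these satisfy (a) and (b) of Lemma \ref{discrete}.

Because $\psi$ is centred, $\E[\tilde h\prod_j\langle x^j,\tilde\psi(\xi_j)\rangle]=\Theta(x^1,\ldots,x^q)$. Hence $H(V_1\,\cdot,\ldots,V_q\,\cdot)\to\Theta$ in probability as $b\to\infty$, as one sees by truncating the integrable summand and computing a variance. Also $V_j^{\mathsf T}V_j$ converges in probability to twice the identity. There are $qb$ slices, and the sum of squares of each has second moment at most $b^{-2}\E\tilde h^4$. So (a) fails with probability at most $q\Lambda^{-2}\E\tilde h^4$. We fix $\Lambda$ so that, for all large $b$, a frame is good with probability at least $1/2$.

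Let $z=\min(|s|,N/|s|)$. We must bound (\ref{swap}) by $Cz^{-K}$, so we may assume that $z$ is large. Set
\[
b=\big\lceil n\,(z^{1/(3q)}/|s|)^{2/q}\big\rceil,\qquad u=s\,(b/n)^{q/2}.
\]
Then $b\geq z^{2/q}$ and $n/b\geq z^{1/q}/2$. Moreover,
\[
z^{1/(3q)}\leq|u|\leq2^{q/2}z^{1/(3q)}\leq b^{1/5}.
\]
Fix $\lfloor n/(qb)\rfloor$ disjoint frames of size $b$. They are good independently of one another, so the probability that none is good is $O(z^{-K})$. On a good frame, the coefficients of $f$ form the array $uH$. Lemmas \ref{weyl} and \ref{discrete} then give
\[
|\E_\sigma e^{if(\sigma)}|\leq C|u|^{-\beta/2^q}\leq Cz^{-K}.
\]
Together with (\ref{swap}), this proves (\ref{multeq}). \hfill$\Box$

\medskip

The bound (\ref{multeq}) on $|\phi_n(s)|$ is trivial when $s$ is of order $N$, and for lattice statistics $\phi_n$ does have peaks there. The full inequality shows that the peaks are narrow and far apart. This use of it goes back to \cite{bg97,bg99}.

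\begin{lemma}\label{peaks}
Under the assumptions of Theorem \ref{main}, $\int_I|\phi_n(t)|^{1/2}dt\leq C$ for every interval $I$ of length $N$. If $h$ is not arithmetic, then, for each $\lambda\geq1$,
\[
J_n(\lambda):=\int_{\sqrt N\leq|t|\leq\lambda N}|\phi_n(t)|^{8/9}\,dt\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Let $0<\delta<1$ and $R=(C/\delta^2)^{1/K}$, where $C\geq1$ is the constant in (\ref{multeq}). The distance between two points at which $|\phi_n|>\delta$ is either less than $R$ or greater than $N/R$. Cover $I$ by at most $2R$ intervals of length $N/R$. In each of them, the set $\{|\phi_n|>\delta\}$ has diameter at most $R$. Its measure in $I$ is therefore at most $2R^2=O(\delta^{-4/K})$. Since $K>8$, integration against $\delta^{-1/2}d\delta$ proves the first assertion.

For the second assertion, it is now enough to show that $\phi_n\to0$ uniformly on $\sqrt N\leq|t|\leq\lambda N$. There $|\phi_n(t)|\leq C(|t|/N)^K$. By compactness, we need only prove that $\phi_n(\alpha_nN)\to0$ whenever $\alpha_n\to\alpha\neq0$.

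Fix $\delta>0$, and take $\nu$ from Lemma \ref{scalar} with $j=q$. As $h$ is not arithmetic, the support of the law of $\tilde h$ contains a point $y$ with $\nu\alpha y\notin\pi\Z$. Fix $b$ with $c_{q,b}(\alpha y)\leq2\delta$.

The event $|\alpha\tilde h-\alpha y|<\delta(2b)^{-q}$ has some probability $p_0>0$. By Jensen's inequality, applied once for each $I_j$, it holds for all $b^q$ tuples of a given frame with probability at least $p_0^{b^q}$. Such a frame therefore exists with probability tending to one. On this event, Lemma \ref{weyl} gives
\[
\big|\E_\sigma e^{i\alpha_nNQ(\sigma)}\big|^{2^q}\leq c_{q,b}(\alpha y)+\delta+o(1).
\]
Thus $\limsup_n|\phi_n(\alpha_nN)|^{2^q}\leq3\delta$, and $\delta$ was arbitrary.
\end{proof}

\noindent\emph{Proof of Proposition \ref{smooth}.}
Put $\Delta=F_n-G$ and let $\lambda\geq1$. Let $v$ be the probability density with characteristic function $(1-|t|/(\lambda N))_+$. Esseen's lemma \cite[Section XVI.3, Lemma 1]{fe} states that
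\[
\|\Delta\|\leq2\|\Delta*v\|+\frac{24\|G'\|}{\pi\lambda N}.
\]
The Fourier transform of $v-v*\chi_T$ is bounded by one and vanishes unless $T\leq|t|\leq\lambda N$. Fourier inversion therefore gives
\[
\|\Delta*v\|\leq\|\Delta*\chi_T\|+\int_{T\leq|t|\leq\lambda N}\frac{|\phi_n(t)|+|\gamma(t)|}{|t|}\,dt.
\]
The contribution of $\gamma$ is $O(T^{-K})$. By Proposition \ref{mult}, so is that of $\phi_n$ on $|t|\leq\sqrt N$. For $|t|\geq\sqrt N$, the same proposition gives $|\phi_n(t)|^{1/9}\leq|\phi_n(t)|^{1/K}\leq C|t|/N$. We conclude that
\[
\|\Delta\|\leq C\Big(\|\Delta*\chi_T\|+T^{-K}+\frac{\lambda^{-1}+J_n(\lambda)}{N}\Big),
\]
with $C$ independent of $\lambda$. Lemma \ref{peaks} gives $J_n(1)\leq C$, which proves the first assertion. For the second, let $n\to\infty$ and then $\lambda\to\infty$. \hfill$\Box$

\medskip

\noindent\emph{Proof of Theorem \ref{main}.}
(i): Esseen's concentration inequality and Lemma \ref{peaks} give
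\[
\PP(x\leq W_n\leq x+1/N)\leq\frac CN\int_{-N}^N|\phi_n(t)|\,dt\leq\frac CN.
\]
Now cover $[x,x+\delta]$ by at most $N\delta+1$ such intervals.

\medskip

\noindent (ii): We may assume that $0<d_m(W_n,Y)\leq1$. The distribution function $G$ of $Y$ is $(K,B)$-regular. We have $(F_n-G)*\chi_T(x)=\E g(W_n)-\E g(Y)$, where $g(y)=\int_{-\infty}^{T(x-y)}\chi$. This is at most $CT^md_m(W_n,Y)$ in modulus. Apply Proposition \ref{smooth} with $T=d_m(W_n,Y)^{-1/(K+m)}$.

\medskip

\noindent (iii): The improvement of (\ref{noloss}) follows in the same way from the second assertion of Proposition \ref{smooth}.

Suppose that $W_n$ converges in distribution. By Proposition \ref{mult}, the limiting characteristic function is $O(|t|^{-K})$, so the limit has a continuous density $p$. Let $g$ be continuous and integrable, with $\hat g(t)=\int e^{-ity}g(y)\,dy$ of compact support. Then
\[
N\,\E g(N(W_n-x))=\frac1{2\pi}\int\hat g(t/N)e^{-itx}\phi_n(t)\,dt.
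\]
By Proposition \ref{mult} and dominated convergence, the part $|t|\leq\sqrt N$ tends to $p(x)\int g$. By Lemma \ref{peaks}, the rest tends to zero. The indicator of $[a,b]$ lies between two such functions whose integrals are arbitrarily close to $b-a$, for example Selberg's majorant and minorant \cite{va}. This proves (\ref{llt}). \hfill$\Box$

\end{document}
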